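\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\ah}{\overline{\alpha}}
\newcommand{\No}{\mathsf{N}}
\newcommand{\Ac}{\mathsf{A}}
\newcommand{\Vb}{\overline V_\delta}

\title{\bfseries An Audit Now or an Audit Later:\\ A Short Proof of the Capacity-Trap Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
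\maketitle

\begin{abstract}
This paper gives a short proof of Lukyanov's capacity-trap theorem. A firm does not know whether its inspector is constrained, and a constrained inspector audits less often than a functioning one at any effort. Under explicit payoff and belief conditions, and at each fixed discount factor below one, the theorem says that enough consecutive missed audits force violation and maximum effort in every sequential equilibrium. The original proof solves an auxiliary control problem and approximates the game by it. We dispense with that problem. An inspector who audits today can imitate the play that would have followed a later audit, or can use low effort from then on. Averaging these two inequalities gives the incentive for high effort. The proof also enlarges the sufficient region. For fixed priors with a small enough probability of committed compliance, the sufficient run has length of order \(\log(1/(1-\delta))\) as the discount factor \(\delta\) tends to one, and this order cannot be improved.
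\end{abstract}

\section{Introduction}\label{sec:introduction}

An inspector who misses an audit today will carry one out later. If the firm behaves in the same way in the meantime, the inspector learns nothing about it by waiting. Effort then serves to bring the next audit forward, which is worthwhile when that audit has a positive value that depends little on its date. This paper turns that observation into a proof.

We consider the repeated inspection game of \citet{Lukyanov2026}. The firm may be committed to compliance, the inspector may be constrained to a low audit rate, and a detected violation ends the game. The main result of that paper, its Theorem~4.4, applies at every fixed discount factor \(\delta<1\). Under the restrictions in Assumption~\ref{ass:main} below, and provided committed compliance is not too likely, a long run of missed audits leads to a \emph{capacity trap}: in every sequential equilibrium, the strategic firm violates although the functioning inspector exerts maximum effort.

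The difficult part is the inspector's incentive. The original argument introduces a decision problem in which the strategic firm violates forever. It derives the Bellman equation of that problem in the compliance belief, verifies a cutoff policy, and bounds the gain from effort. It then shows that the equilibrium values at both successor histories are close to the auxiliary values.

We compare the game with itself at a later date. After an audit today, the inspector can use the plan that would have been optimal after a later audit. It can also switch to low effort forever, whose benchmark payoff is given by two geometric series. A weighted average of these two lower bounds exceeds the value of missing today's audit. There is no auxiliary value function or policy to determine, and the compliance belief after an audit is never computed. The whole comparison is Lemma~\ref{lem:inspector}.

The resulting Theorem~\ref{thm:main} contains the original theorem with its exact constants. It also permits a much shorter run of silence. In the original numerical example with \(\delta=0.99\), the sufficient run falls from \(9{,}892\) missed audits to \(58\).

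\subsection*{Related literature}

The model, the theorem, and its incentive thresholds are due to \citet{Lukyanov2026}. Our Lemmas~\ref{lem:beliefs} and~\ref{lem:firm}, on beliefs and on the firm, follow that paper's elementary arguments, as does the final counting of missed audits. We prove them in full. Two further devices appear there: using permanent low effort as a lower bound, and running one plan in two environments with the same random draws. Our contribution is to evaluate the inspector's payoff at the date of the next audit and to apply these devices to two histories of the game itself. This replaces Lemma~4.3 of that paper and the approximation of optimal values in its Appendix~F.2. The underlying intuition, that leaving a project idle only discounts its rewards, is familiar from bandit problems \citep{Gittins1979,Weber1992}.

The economic mechanism belongs to a literature on beliefs about monitors. \citet{CoronaRandhawa2010} show how an auditor's concern for reputation can allow fraud to grow. In \citet{MarinovicSzydlowski2022} and \citet{CheynelCianciarusoZhou2024}, undetected misconduct makes the monitor appear less able and encourages more misconduct. No result from these papers is used below.

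Section~\ref{sec:model} states the model. Section~\ref{sec:beliefs} treats beliefs and the firm's incentive, and Section~\ref{sec:entry} proves the theorem. Section~\ref{sec:scope}, on which the proof does not depend, examines the length of the run.

\section{Model}\label{sec:model}

\subsection{Players, observations, and payoffs}

A firm and an inspector interact at dates \(0,1,\ldots\), with common discount factor \(\delta\in(0,1)\). Their types are private, persistent, and independent. The firm is \emph{committed} with probability \(\lambda_0\in(0,1)\), in which case it always complies. A \emph{strategic} firm chooses each period whether to comply or violate. The inspector is \emph{constrained} with probability \(\mu_0\in(0,1)\), in which case it audits with probability \(q\) each period. A \emph{functioning} inspector chooses low or high effort, giving audit probability \(\al\) or \(\ah\). Actions are simultaneous and hidden.

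An audit detects a current violation with probability \(d\in(0,1)\) and never implicates a compliant firm. Audit and detection draws are independent across periods. Both players see whether there was no audit (\(\No\)), a clean audit (\(\Ac\)), or a detection. They observe nothing else about the opponent, and in particular do not observe their payoffs. Detection ends the game, with zero payoffs thereafter.

Compliance pays the firm zero. An undetected violation pays the firm \(g>0\) and costs the inspector \(\ell>0\). A detected violation costs the firm \(f>0\) and pays the inspector \(r\geq0\). In addition, each audit that takes place costs the inspector \(c>0\). Players maximize expected discounted sums. We maintain the hypotheses of the original theorem.

\begin{assumption}\label{ass:main}
With \(p^*=g/[d(g+f)]\),
\[
0<q<\al<\ah<1,\qquad q<p^*<\ah,\qquad c<d(r+\ell).
\]
\end{assumption}

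\subsection{Histories and equilibrium}

A \emph{history} \(h\) is a finite sequence of the nonterminal signals \(\No\) and \(\Ac\). We write \(h\No\), \(h\Ac\), and \(h\No^t\) for its extensions. Strategies may depend on the history and on the player's own past actions. A sequential equilibrium \citep{KrepsWilson1982} requires optimal continuation play at every information set, under beliefs that are pointwise limits of Bayesian beliefs from completely mixed strategies converging to the equilibrium ones. Only the strategic firm and the functioning inspector tremble.

Fix any sequential equilibrium. Conditional on \(h\), let \(\lambda(h)\) be the probability of a committed firm, \(\mu(h)\) that of a constrained inspector, and \(x(h)\in[\al,\ah]\) the functioning inspector's audit probability. The capacity odds, the overall audit probability, and its ceiling are
\[
O=\frac{\mu}{1-\mu},\qquad p=\mu q+(1-\mu)x,\qquad p^H(\mu)=\mu q+(1-\mu)\ah.
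\]

\begin{definition}
A history is a \emph{capacity-trap history} if, at all information sets at that history, the strategic firm violates and the functioning inspector chooses high effort, and if \(p^H(\mu)<p^*\).
\end{definition}

\section{Beliefs and incentives}\label{sec:beliefs}

\subsection{Public and private beliefs}

We first check that a player's own past actions carry no information about the opponent. Put \(F=(1-q)/(1-\al)>1\).

\begin{lemma}\label{lem:beliefs}
At every information set at \(h\), a player's belief about the opponent's type and past actions is their distribution conditional on \(h\) alone. Moreover, \(\lambda(h\No)=\lambda(h)\) and
\begin{equation}\label{eq:odds}
\frac{O(h\No)}{O(h)}=\frac{1-q}{1-x(h)}\geq F,\qquad
\frac{O(h\Ac)}{O(h)}=\frac{q}{x(h)}\geq\frac q\ah.
\end{equation}
\end{lemma}

\begin{proof}
At audit rate \(\theta\), the signal \(\No\) has probability \(1-\theta\), and \(\Ac\) has probability \(\theta(1-d\mathbf 1_{\{\text{violation}\}})\). Each is a firm term times an inspector term, as are the prior and the action probabilities. Under any strategy profile, the two players' types and action sequences are therefore independent of each other given \(h\). This proves the first claim for completely mixed profiles. It passes to the limit because \(h\) has positive probability under every profile. The updates are Bayes' rule; \(\lambda\) is unchanged by \(\No\) because the firm term of that signal is one.
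\end{proof}

A \emph{plan} prescribes a player's actions from some date on, as a function of the signals and own actions from that date on. Earlier own actions are hidden and do not enter future payoffs. By the lemma, the payoff from a plan is thus the same at all of a player's information sets at \(h\). We write \(V(h)\) and \(W(h)\) for the best such payoffs of the strategic firm and the functioning inspector. Sequential rationality says that equilibrium play attains them.

\subsection{The firm's gain from violation}

Define
\[
\Vb=\frac{g-qd(g+f)}{1-\delta+\delta qd}>0,\qquad
\widehat\pi_\delta=\frac{g}{d(g+f+\delta\Vb)}
=\frac{g(1-\delta+\delta dq)}{d\{g+(1-\delta)f\}}.
\]
The first number is the payoff from violating forever against a constrained inspector. It satisfies
\begin{equation}\label{eq:Vbar}
g-qd(g+f+\delta\Vb)=(1-\delta)\Vb>0.
\end{equation}
Hence \(q<\widehat\pi_\delta<p^*<\ah\), and \(O_F=(\ah-\widehat\pi_\delta)/(\widehat\pi_\delta-q)\) is positive and finite.

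\begin{lemma}\label{lem:firm}
If \(O(h)>O_F\), then \(p^H(\mu(h))<p^*\) and violation is strictly optimal at every strategic-firm information set at \(h\).
\end{lemma}

\begin{proof}
Let \(v=\sup_hV(h)\), which lies in \([0,g/(1-\delta)]\). At any history, complying yields at most \(\delta v\). Since \(p\geq q\), violating yields at most \(g-qd(g+f)+\delta(1-qd)v\). Thus \(v\) is at most the larger of these two numbers, which gives \(v\leq\Vb\).

Relative to compliance, violation gains \(g\) and, with probability \(pd\), forfeits that gain, the fine, and the continuation after a clean audit. Its net advantage is
\begin{equation}\label{eq:firm-gain}
g-pd\{g+f+\delta V(h\Ac)\}\geq g(1-p/\widehat\pi_\delta).
\end{equation}
Finally, \(O(h)>O_F\) is equivalent to \(p^H(\mu(h))<\widehat\pi_\delta\), and \(p\leq p^H(\mu(h))\).
\end{proof}

\section{Entry after missed audits}\label{sec:entry}

\subsection{An audit now or an audit later}

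We use the constants of the original theorem:
\begin{gather*}
T_\delta=\frac{d\{(1-\delta)r+\ell+\delta\al c\}}{1-\delta+\delta\al d},\qquad
a^\circ_\delta=\frac{c}{T_\delta},\qquad
C_\delta=\max\{r-c,0\}+\frac{\ell+c}{1-\delta}.
\end{gather*}
All realized discounted payoffs of the inspector lie in one interval of length \(C_\delta\), because no period pays less than \(-(\ell+c)\) and only the terminal one can pay a positive amount. Since \(c<d(r+\ell)\),
\begin{equation}\label{eq:T}
T_\delta-c=\frac{(1-\delta)(dr-c)+d\ell}{1-\delta+\delta\al d}>0,
\end{equation}
so \(a^\circ_\delta\in(0,1)\). Choose a cap \(\Lambda\in(0,1-a^\circ_\delta)\), set
\[
\eta_\delta=\frac{1-\delta+\delta\al}{1-\delta+\delta\ah}\,T_\delta(1-\Lambda-a^\circ_\delta)>0,
\]
and take any integer \(M\geq0\) for which
\begin{equation}\label{eq:M}
\varepsilon\equiv C_\delta\{\delta(1-d)\}^{M+1}\leq\eta_\delta.
\end{equation}
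We also write \(\phi(\theta)=\delta\theta/(1-\delta+\delta\theta)\). At a constant audit rate \(\theta\), this is the expected discount factor from the current period to the first audit after it.

\begin{lemma}\label{lem:inspector}
Suppose that \(\lambda(h)<\Lambda\), and that the strategic firm violates at \(h\) and at every extension of \(h\) with at most \(M\) further clean audits. Then high effort is strictly optimal at every functioning-inspector information set at \(h\).
\end{lemma}

\begin{proof}
Effort only raises the probability of an audit, so we must show that an audit at \(h\) is worth strictly more than no audit. Put \(a=1-\lambda(h)\). If the firm is strategic, credit the inspector with \(\ell\) in every period, including those after detection. This adds \(a\ell/(1-\delta)\) to both sides of the comparison, and it makes every period before the next audit pay zero.

Let \(P_t\) be the inspector's value at \(h\No^t\), credit included, conditional on an audit in that period. An audit now is worth \(P_0\). No audit now is worth \(\E[\delta^\tau P_\tau]\), where \(\tau\geq1\) is the ensuing equilibrium wait for an audit. As the audit rate never exceeds \(\ah\), we have \(\E[\delta^\tau]\leq\phi(\ah)\).

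Let \(P^L\) be the payoff from an audit now and low effort thereafter, if the strategic firm were to violate forever. Each audit then costs \(c\), and detection brings \(r+\ell/(1-\delta)\). Summing over successive audits for each firm type and using \eqref{eq:T},
\begin{equation}\label{eq:PL}
P^L=a\,\frac{d\{r+\ell/(1-\delta)\}-c}{1-(1-d)\phi(\al)}-(1-a)\frac{c}{1-\phi(\al)}
=\frac{aT_\delta-c}{1-\phi(\al)}.
\end{equation}
Since \(a>1-\Lambda\), this gives \(\{1-\phi(\ah)\}P^L>\eta_\delta\).

The situations defining \(P^L,P_0,P_1,\ldots\) all begin with an audit. In each, the firm is strategic with probability \(a\), by Lemma~\ref{lem:beliefs}, and then violates up to and including the \((M+1)\)st audit. Run one plan in any two of them, with the same firm type and random draws. The payoffs can differ only after a violating firm has passed \(M+1\) audits. This has probability at most \((1-d)^{M+1}\) and takes at least \(M+1\) periods, so the expected payoffs differ by at most \(\varepsilon\). After an audit now, the inspector may adopt the plan that attains \(P_t\), or may use low effort forever. Therefore
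\[
P_0\geq P_t-\varepsilon\quad\text{for every }t,\qquad P_0\geq P^L-\varepsilon.
\]
Weight the first inequality, at \(t=\tau\), by \(\delta^\tau\) and the second by \(1-\delta^\tau\). Taking expectations,
\[
P_0-\E[\delta^\tau P_\tau]\geq(1-\E[\delta^\tau])P^L-\varepsilon>\eta_\delta-\varepsilon\geq0.\qedhere
\]
\end{proof}

The proof explains the constants. By \eqref{eq:PL}, the cutoff \(a^\circ_\delta\) is the probability of a permanent violator at which an audit followed by low effort is exactly as good as never auditing. The margin \(\eta_\delta\) is a lower bound on the part of the surplus \(P^L\) that is lost by waiting for the next audit.

\subsection{Entry at every discount factor}

\begin{theorem}\label{thm:main}
Maintain Assumption~\ref{ass:main}. Let \(\delta\in(0,1)\) and \(\Lambda\in(0,1-a^\circ_\delta)\), let \(M\geq0\) satisfy \eqref{eq:M}, and let \(O_I\geq O_F(\ah/q)^M\). In every sequential equilibrium, every history with
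\begin{equation}\label{eq:region}
\lambda<\Lambda,\qquad O>O_I
\end{equation}
is a capacity-trap history, and both actions are strictly optimal there.

From any history with \(\lambda<\Lambda\), capacity belief \(\mu\), and odds \(O\), a run of
\[
K=\min\{k\in\mathbb Z_{\geq0}:OF^k>O_I\}
\]
missed audits leads into the region \eqref{eq:region}. This run has conditional probability at least \(\mu(1-q)^K>0\), and beliefs stay in the region after any additional missed audits.
\end{theorem}

\begin{proof}
Let \(h\) satisfy \eqref{eq:region}. By \eqref{eq:odds}, the odds exceed \(O_F\) at \(h\) and at every extension with at most \(M\) further clean audits. Lemma~\ref{lem:firm} gives strict violation and \(p^H<p^*\) at all these histories. Lemma~\ref{lem:inspector} then gives strict high effort at \(h\).

Each missed audit preserves \(\lambda\) and multiplies \(O\) by at least \(F>1\), which proves entry and persistence. The inspector is constrained with probability \(\mu\), and then misses \(K\) audits in a row with probability \((1-q)^K\).
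\end{proof}

Theorem~4.4 of \citet{Lukyanov2026} is the special case
\begin{equation}\label{eq:original}
M\geq1,\qquad 2C_\delta\delta^{M+1}<\eta_\delta,\qquad O_I=O_F(\ah/q)^{M+1}.
\end{equation}
These choices satisfy \eqref{eq:M} and the restriction on \(O_I\). The original region, run length, and probability bound are thus recovered exactly.

\begin{remark}
That paper also has a preliminary entry result, its Theorem~4.1, whose hypotheses fail for \(\delta\) near one. It uses the region \(p^H(\mu)<\pi_\delta\), \(a=1-\lambda>\beta_\delta\), where
\[
\pi_\delta=\frac{g(1-\delta)}{d\{g+(1-\delta)f\}},\qquad
\beta_\delta=\frac{c+\delta\{\kappa_L/(1-\delta)+R\}}{d(r+\ell)},
\]
\(R=\max\{r-c,0\}\), and \(\kappa_L=\al c+\max\{0,\ell-\al d(r+\ell)\}\). Its proof is already brief, and we only recall it. The bound \(V\leq g/(1-\delta)\) makes the left side of \eqref{eq:firm-gain} positive. Low effort loses at most \(\kappa_L\) per period in expectation, so \(-\kappa_L/(1-\delta)\leq W\leq R\). The gain from an audit, \(-c+ad(r+\ell)+\delta\{(1-da)W(h\Ac)-W(h\No)\}\), is then at least \(d(r+\ell)(a-\beta_\delta)>0\). When \(q<\pi_\delta\), entry follows as above.
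\end{remark}

\section{Implications and scope}\label{sec:scope}

Condition~\eqref{eq:original} relies on discounting alone to make distant play negligible. Condition~\eqref{eq:M} also uses the fact that a violating firm seldom survives many audits. The difference is large when players are patient.

\begin{example}
Example~4.5 of \citet{Lukyanov2026} has
\[
(g,f,c,r,\ell,d,q,\al,\ah)=(1,4,0.3,1,1,0.9,0.02,0.2,0.8),
\]
with \((\lambda_0,\mu_0)=(0.05,0.5)\) and \(\Lambda=0.1\). The table compares the bounds reported there with those from the smallest \(M\) and \(O_I\) allowed by Theorem~\ref{thm:main}.
\begin{center}
\begin{tabular}{@{}rrrrr@{}}
\toprule
&\multicolumn{2}{c}{Original}&\multicolumn{2}{c}{Theorem~\ref{thm:main}}\\
\(\delta\)&\(M\)&\(K\)&\(M\)&\(K\)\\
\midrule
0.50&2&61&0&7\\
0.90&30&575&1&30\\
0.95&75&1,396&1&33\\
0.99&542&9,892&2&58\\
\bottomrule
\end{tabular}
\end{center}
At \(\delta=0.99\), we have \(C_\delta=130.7\), \(\eta_\delta\approx1.116\), \(O_F\approx79.23\), and \(F=1.225\). The guaranteed probability of the run rises from about \(8\times10^{-88}\) to more than \(0.15\).
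\end{example}

The run still lengthens with patience. Some growth is unavoidable, because a patient firm can comply at little cost while it learns the inspector's type.

\begin{proposition}\label{prop:order}
Maintain Assumption~\ref{ass:main}, fix all primitives except \(\delta\), and suppose \(\lambda_0<\ell/(\ell+\al c)\). There are constants \(b_1,b_2>0\) such that, for all \(\delta\) close enough to one and in every sequential equilibrium, \(\No^k\) is a capacity-trap history for all \(k\geq b_2\log\frac1{1-\delta}\), while no history shorter than \(b_1\log\frac1{1-\delta}\) is one.
\end{proposition}

\begin{proof}
Fix \(\Lambda\) strictly between \(\lambda_0\) and \(\ell/(\ell+\al c)=\lim_{\delta\uparrow1}(1-a^\circ_\delta)\). Then \(\eta_\delta\) has a positive limit. Both \((1-\delta)C_\delta\) and, by \eqref{eq:Vbar}, \((1-\delta)O_F\) stay bounded. The smallest admissible \(M\), \(\log O_I\), and \(K\) are therefore at most constant multiples of \(\log\frac1{1-\delta}\). Theorem~\ref{thm:main} gives the first claim.

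For the second, let \(h\) be a capacity-trap history, and put \(\mu=\mu(h)\), \(s=\sqrt{1-\delta}\), and \(n=\lceil1/s\rceil\). At \(h\Ac\), the firm can comply for \(n\) periods, then violate forever if it saw at most \(n(q+\al)/2\) audits and comply forever otherwise. The audit count is binomial\((n,q)\) for a constrained inspector and stochastically dominates a binomial\((n,\al)\) for a functioning one. By Chebyshev's inequality, either type is misclassified with probability at most \(s/(\al-q)^2\). Permanent violation pays \(\Vb\leq g/(qd)\) against the first type and at least \(-f\) against the second. Since \(1-\delta^n\leq ns^2\leq2s\),
\[
V(h\Ac)\geq\mu(h\Ac)\Vb-Bs
\]
for a constant \(B\) independent of \(\delta\), the history, and the equilibrium.

At \(h\), the left side of \eqref{eq:firm-gain} is nonnegative, \(p=p^H(\mu)\), and \(p\,\mu(h\Ac)=\mu q\). Using \eqref{eq:Vbar},
\[
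0\leq\mu(1-\delta)\Vb-(1-\mu)\{\ah d(g+f)-g\}+Bs.
\]
The term in braces is positive because \(p^*<\ah\). Hence \(1-\mu\leq B's\) for another such constant \(B'\), and \(O(h)\geq1/(B's)-1\). By \eqref{eq:odds}, one period multiplies the odds by at most \((1-q)/(1-\ah)\). The length of \(h\) is thus at least a positive multiple of \(\log(1/s)\) when \(s\) is small.
\end{proof}

Under the same conditions, the shortest run allowed by \eqref{eq:original} has order \((1-\delta)^{-1}\log\frac1{1-\delta}\). The proposition shows that the first factor can be removed and the second cannot. The other qualifications of the original theorem remain. The learning step uses \(q<\al\), entry is conditional on a run of silence, and the theorem does not determine play outside the sufficient region.

\section{Conclusion}

Once the firm is sure to violate through the next several audits, the inspector's effort decision is a choice of timing. Imitation shows that an audit today is nearly as valuable as any later one, and the option of low effort shows that its value is positive. When the probability of a strategic firm exceeds the stated cutoff and capacity beliefs are sufficiently pessimistic, the cost of delay outweighs any remaining difference between the dates. This establishes high effort in every sequential equilibrium without solving a control problem.

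\end{document}
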